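# Sharp worst-case horizons for discounted economic MPC without terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear discount makes economic model predictive control (MPC) without terminal conditions recursively feasible and nearly optimal under periodic optimal operation, provided that the prediction horizon is long enough. We determine how long it must be in the worst case over all problems, of any period, that satisfy the usual dissipativity and controllability assumptions with given constants. Let $m$ be the ratio of a bound on the cost of reaching the optimal orbit to the guaranteed dissipation per step outside its controllability neighborhood. We ask for recursive feasibility and an average loss below this dissipation rate. As $m\to\infty$, the linear discount needs the horizon $(\frac12+o(1))m^2$, whereas the best nonnegative weights need $(1+o(1))\,m\ln m$. If the state constraint set is control invariant and the excess stage cost is at most a fixed multiple of the reachability bound, the two horizons become $\Theta(m^{3/2})$ and $(1+o(1))\,m\ln\ln m$. The lower bounds come from explicit finite systems. Those for arbitrary weights are asymptotically attained by piecewise exponential discounts.

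## 1 Introduction

Economic MPC without terminal conditions is attractive because it needs almost no offline design [1], [2]. Its main tuning parameter, the prediction horizon $N$, also determines the online effort. It is therefore important to know which horizon a guarantee requires.

If optimal operation is periodic, the undiscounted scheme can fail for arbitrarily large $N$. Müller and Grüne [3, Ex. 4] showed that it may wait forever for a favorable phase. Schwenkel, Hadorn, Müller, and Allgöwer [4] removed this defect by weighting the $k$-th stage cost with $1-k/N$. They proved recursive feasibility and near-optimal average performance for all $N\ge N_0$, assuming only that the orbit is reachable from a set of initial states and locally controllable. They also asked which discount has the best quantitative behavior.

Subsequent work covers a large class of discount functions [5] and the associated value iteration [6], assuming that every state can reach the orbit. These results are qualitative. If $a$ is the dissipation rate outside the controllability neighborhood, the proof of [4, Thm. 8] needs $N_0$ of order at least $a^{-4}$. We know of no earlier result that determines the necessary horizon in this setting.

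For stabilizing MPC, much more is known. There are tight horizon estimates [7], [8], horizon bounds for recursive feasibility [9], and designs with increasing weights [10], [11]. These works use positive definite stage costs, so the phase effect of [3] does not arise.

A second related line concerns Halpern iterations, of which the dynamic programming recursion with decreasing weights is an instance. Their worst-case residuals are known: the order is $(\ln N)/N$ for the linear discount and $1/N$ for the best coefficients [12], [13]. These estimates rest on a global bound on the iterates, which need not exist when some admissible states cannot return to the orbit. Such states turn out to determine the required horizon.

Our contribution is to find the worst-case horizon in the setting of [4], including its leading constant. Let $C$ bound the cost of reaching the orbit and let $m=C/a$. We require recursive feasibility and an average loss smaller than $a$. As $a\to0$ with $C$ and $L$ fixed, the following horizons are necessary and sufficient up to a factor $1+o(1)$.

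| | Hard state constraints | Control invariant constraints, $\ell\le\ell^\star+L$ |
|---|---|---|
| Linear discount | $m^2/2$ | $\sqrt{L/C}\;m^{3/2}$ |
| Best nonnegative weights | $m\ln m$ | $m\ln\ln m$ |

The lower bounds in the second row allow non-monotone weights with arbitrary dependence on $N$. No fixed discount function from the class of [5] improves the orders in the first row. For nonincreasing weights, the lower bounds in the first column hold for recursive feasibility alone.

Our examples take the waiting state from [3, Ex. 4] and combine it with a profitable exit from the orbit whose consequences can be pushed beyond the horizon. The upper bounds use shifted candidates and sublevel sets of the value function as in [4], and they count the cost accumulated outside a neighborhood as in [14].

Sections 2 and 3 introduce the problem classes and the scheme. Sections 4 and 5 treat the two columns of the table, and Section 6 discusses the results. The technical lemmas are collected in Section 7.

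**Notation.** The set of integers in $[i,j]$ is $\mathbb I_{[i,j]}$, and empty sums are zero. The distance from $z$ to a set or tuple $S$ is $\|z\|_S$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

## 2 Problem setup

We consider the system $x(k+1)=f(x(k),u(k))$ with constraints $x(k)\in\mathbb X$, $u(k)\in\mathbb U$, stage cost $\ell$, and initial states $\mathbb X_0\subseteq\mathbb X$. The trajectory from $x$ under the input $u$ is $x_u(k,x)$. For $T\le\infty$, the set $\mathbb U^T(x)$ contains the inputs of length $T$ that keep all resulting states, including the last one, in $\mathbb X$. We write
$$J_T(x,u)=\sum_{k=0}^{T-1}\ell(x_u(k,x),u(k)),\qquad J^{\rm av}_\infty(x,u)=\limsup_{T\to\infty}\frac1TJ_T(x,u).$$
Let $\Pi^\star$ be a feasible periodic orbit of state-input pairs, with states $\Pi^\star_{\mathbb X}$ and average cost $\ell^\star$. The following assumptions are those of [4, Cor. 9].

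**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact subsets of Euclidean spaces, and $f$ and $\ell$ are continuous.

**Assumption 2 (Strict dissipativity).** There are a bounded function $\lambda:\mathbb X\to[0,\infty)$ and $\alpha\in\mathcal K_\infty$ such that, for all $x\in\mathbb X$ and $u\in\mathbb U^1(x)$,
$$\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ge\alpha(\|(x,u)\|_{\Pi^\star}).$$

Nonnegativity of $\lambda$ is only a normalization, since a constant can be added to it.

**Assumption 3 (Controllability and reachability).** There are $\kappa>0$, positive integers $M',M''$, and $\rho\in\mathcal K_\infty$ with the following properties.

- If $x,y\in\mathbb X$ are within distance $\kappa$ of the same point of $\Pi^\star_{\mathbb X}$, some $u\in\mathbb U^{M'}(x)$ steers $x$ to $y$ with all state-input pairs within distance $\rho(\max\{\|x\|_{\Pi^\star_{\mathbb X}},\|y\|_{\Pi^\star_{\mathbb X}}\})$ of $\Pi^\star$.
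- Every $x\in\mathbb X_0$ can be feasibly steered into $\mathbb X_\kappa:=\{x\in\mathbb X:\|x\|_{\Pi^\star_{\mathbb X}}\le\kappa\}$ in at most $M''$ steps.

To compare horizons, we sort these problems by two constants.

**Definition 4 (Problem classes).** For $a,C>0$, the class $\mathcal P(a,C)$ contains the problems that satisfy Assumptions 1–3 with $\kappa$ and $\lambda$ such that
$$\tilde\ell(x,u)\ge a\qquad\text{for all }x\in\mathbb X\setminus\mathbb X_\kappa,\ u\in\mathbb U^1(x),\tag{1}$$
and such that each $x\in\mathbb X_\kappa\cup\mathbb X_0$ has a *return input* $\bar u\in\mathbb U^\infty(x)$ with
$$\lambda(x)+J_T(x,\bar u)-T\ell^\star\le C\qquad\text{for all }T\ge1.\tag{2}$$
For $L>0$, the subclass $\mathcal P_{\rm inv}(a,C,L)$ contains those problems for which $\mathbb U^1(x)\neq\emptyset$ for all $x\in\mathbb X$ and $\ell\le\ell^\star+L$ on $\mathbb X\times\mathbb U$.

Conditions (1) and (2) only name constants. Indeed, (1) holds with $a=\alpha(\kappa)$. Moreover, $\tilde\ell$ vanishes on $\Pi^\star$, since it is nonnegative and sums to zero there. Steering to the orbit and following it therefore gives (2) with $C=(M'+M'')\sup\tilde\ell+\sup\lambda$. This $C$ plays the role of the constant $C$ in [4, Thm. 8].

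Throughout, we set
$$m=C/a,\qquad r=L/a,\qquad h=m-2.$$
Shifting and positively scaling $\ell$ does not change the controller. Hence, all proofs and examples use $\ell^\star=0$, $a=1$, $C=m$, and $L=r$.

## 3 Discounted MPC scheme

*Weights* of horizon $N$ are numbers $\beta_0=1$ and $\beta_1,\dots,\beta_{N-1}\ge0$. We put $\beta_k=0$ for $k\ge N$. At the current state $x$, the controller solves the optimal control problem (OCP)
$$V(x)=\min_{u\in\mathbb U^N(x)}\sum_{k=0}^{N-1}\beta_k\,\ell(x_u(k,x),u(k))\tag{3}$$
and applies the first input of a minimizer. By Assumption 1, the minimum is attained whenever (3) is feasible. Otherwise we set $V(x)=\infty$. The linear discount of [4] is $\beta_k=1-k/N$.

**Definition 5 (Reliable weights).** Weights are *reliable* for a class if, for every problem in the class, every initial state in $\mathbb X_0$, and every choice of minimizers, the OCP remains feasible and the closed loop satisfies $J^{\rm av}_\infty<\ell^\star+a$.

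The performance requirement is modest. By (1), no trajectory that stays outside $\mathbb X_\kappa$ has an average cost below $\ell^\star+a$. The next example shows how reliability can fail.

**Example 6 (Motivating example).** Take the linear discount with $N=40$. At the initial state, the controller can wait or enter a cycle $o_0,\dots,o_{10}$ at $o_1$, both at cost $1$. Moving along the cycle is free. At $o_7$, an exit of cost $-10$ leads to nine further steps of cost $1$, after which no input is feasible. This problem belongs to $\mathcal P(1,12)$, as the proof of Lemma 15 shows.

A trajectory that enters immediately can exit only at time $7$, $18$, or $29$. Each choice reaches the dead end too early, so the best cost is $1$. After waiting once, the exit can be taken at time $30$, and the cost is
$$1+\frac{39}{40}-\frac{100}{40}+\frac{45}{40}=0.6.$$
Thus the closed loop waits forever.

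To describe this effect for general weights and $m\ge3$, define
$$B_k=\sum_{i\ge k}\beta_i,\qquad g_k=h\beta_k-B_{k+1},\qquad g=\max_{k\in\mathbb I_{[0,N-1]}}g_k,\qquad b=\max\{1,\beta_1\}.$$
The *gain* $g_k$ is the weighted profit of earning $h$ at time $k$ and paying $1$ at every later step. The last nonzero weight has positive gain, so $g>0$. For the linear discount,
$$Ng_{N-j}=\tfrac12\,j(2h+1-j),\qquad j\in\mathbb I_{[1,N]}.\tag{4}$$
In this case $g_0\le0$ means $N\ge2h+1$, and choosing $j=\lceil h\rceil$ then gives
$$g\ge\frac{h(h+1)}{2N}.\tag{5}$$

For the positive results, we describe positive weights by their rates $\theta_k=\beta_{k-1}/\beta_k-1$, with $\theta_0:=0$. We call them *log-concave* if $0\le\theta_1\le\dots\le\theta_{N-1}$. The linear discount is log-concave, with $\theta_k=1/(N-k)$ for $k\ge1$.

With $n_1=\lceil7m\rceil$ and $n_2=n_1+\lceil(m+1)\ln\ln m\rceil$, we define two further log-concave discounts:
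$$\theta_k=\begin{cases}1/(4m),&1\le k\le n_1,\\ 1/m,&k>n_1,\end{cases}\tag{6}$$
$$\theta_k=\begin{cases}1/(4m),&1\le k\le n_1,\\ 1/m,&n_1<k\le n_2,\\ (\ln m)/m,&k>n_2.\end{cases}\tag{7}$$
We repeatedly use $\ln(1+1/z)\ge1/(z+1)$ for $z>0$. For both discounts, it gives $\beta_{n_1}\le e^{-7/5}<1/4$.

## 4 Minimal horizon under hard state constraints

In this section, feasible predictions may end in states from which the constraints cannot be satisfied any longer, as in [4].

**Theorem 7 (Hard state constraints).** *Let $m=C/a\ge3$. There is an absolute constant $K$ such that the following holds for the class $\mathcal P(a,C)$.*

*(i) The linear discount is not reliable if $N<\frac12(m-1)(m-2)$. It is reliable if $m\ge K$ and $N\ge\frac12m^2+Km^{4/3}$.*

*(ii) No weights are reliable if $N<(m-2)\ln m$. The weights (6) are reliable if $N\ge(m+1)\ln(2m)+7m+2$.*

*(iii) If the weights in either negative statement are nonincreasing, there is a finite problem in $\mathcal P(a,C)$ with $-C\le\ell-\ell^\star\le2C$ on which every closed loop from $\mathbb X_0$ loses feasibility.*

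**Proof.** We begin with the negative statements. If $\max\{g_0,g_1\}>0$, Lemma 14 provides the required problem. Otherwise, the maximal gain is attained at some $\sigma\ge2$. If also $g>b$, Lemmas 15 and 16 provide the problem.

It remains to rule out that $g_0,g_1\le0$ and $g\le b$ for the stated horizons. For the linear discount, $b=1$, and (5) would give $N\ge h(h+1)/2$. For arbitrary weights, Lemma 17(a) would give
$$N\ge1+(m-2)\ln(m-1)\ge(m-2)\ln m.$$
This proves both negative statements and (iii).

For the positive statements, Lemma 19 shows that it suffices to make the number $\delta$ in (16) smaller than $1$.

For the linear discount, choose $n=N-\nu$ with $\nu=\lceil m^{2/3}\rceil$. Then $B_1=(N-1)/2$ and $NB_{n+1}=\nu(\nu-1)/2$. Hence $B_1-B_{n+1}>m$ for $N\ge m^2/2$ and large $m$. With $\Phi=(m+\frac12)^2/2$, Lemma 20 yields
$$N\delta\le m(3+\ln N)+\frac\Phi\nu+\Big(1+\frac1\nu\Big)\Big(\Phi+\frac{\nu^2}2\Big)=m\ln N+\frac{m^2}2+O(m^{4/3}).$$
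Since $N-m\ln N$ increases for $N>m$, claim (i) follows.

For the weights (6), the bound on $N$ gives $\beta_{N-1}\le1/(8m)$. Choose $n=N-1$, which is allowed because $B_1\ge4m(1-\beta_{n_1})\ge3m$. In the notation of Lemma 18, $\tau=N-1$ and $\varphi_\tau=m\beta_{N-1}\le1/8$. Only $k=1$ and $k=n_1+1$ contribute to the sum in (16). Thus
$$\delta\le\frac1{4m}\,m+\frac3{4m}\,\frac m4+2\cdot\frac18=\frac{11}{16}.\qquad\square$$

The difference is visible at moderate values of $m$. For $m=100$, the linear discount can lose feasibility at every horizon up to $4850$. The weights (6) are reliable from $N=1238$ on, and no weights are reliable for $N\le451$.

**Remark 8 (Dependence on the period).** Let $p\ge2$ and apply Lemmas 15 and 16 with $\sigma=N-p+1$. By (4), the linearly discounted scheme loses feasibility on a problem in $\mathcal P(a,C)$ with optimal period $p$ whenever
$$p+1\le N<(p-1)\big(m-1-\tfrac p2\big).$$
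Although the design does not use the period, its horizon must therefore be at least of order $pm$ for $2\le p\le m$ and large $m$. Periods close to $m$ already produce the worst case.

## 5 Minimal horizon under control invariance

If $\mathbb X$ is control invariant, feasibility is automatic. A dead end can then only be imitated by a state of high but bounded cost, and this changes both orders.

**Theorem 9 (Control invariant constraints).** *There is a constant $K$, depending only on $L/C$, such that the following holds for the class $\mathcal P_{\rm inv}(a,C,L)$ whenever $m=C/a\ge K$. Recall that $r=L/a$.*

*(i) The linear discount is not reliable if $N\le m\sqrt r-Km$. It is reliable if $N\ge m\sqrt r+Km\ln m$.*

*(ii) No weights are reliable if $N\le m\ln\ln m-Km$. The weights (7) are reliable if $N\ge m\ln\ln m+Km$.*

*(iii) If $L\ge2C$ and the weights in either negative statement are nonincreasing, there is a finite problem in the class on which every closed loop from $\mathbb X_0$ has the largest possible average cost, $\ell^\star+L$.*

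**Proof.** By Lemma 14, we may assume $g_0,g_1\le0$ in the negative statements. Let $\sigma\ge2$ satisfy $g_\sigma=g$, and consider the condition
$$(r-1)\beta_n\le b\quad\text{or}\quad(g-b)\beta_n\le bB_{n+1},\qquad\text{for every }n\in\mathbb I_{[\sigma,N-1]}.\tag{8}$$
If (8) fails at some $n$, every $y$ slightly larger than $b/\beta_n$ satisfies condition (I) of Lemma 15. Lemmas 15 and 16 then provide the required problems. Hence, it suffices to show that (8) forces a long horizon.

For arbitrary weights, Lemma 17(b) gives $N\ge h(\ln\ln h-3)$, which is at least $m\ln\ln m-O(m)$.

For the linear discount, we have $b=1$, and (4) gives $N-\sigma\ge h$. Put $j=\lfloor N/(r-1)\rfloor+1$. If $j>N-\sigma$, then $N\ge h(r-1)$. Otherwise, the first alternative of (8) fails at $n=N-j$. The second alternative and (5) give
$$\frac{h^2}{2N}-1\le g-1\le\frac{B_{n+1}}{\beta_n}=\frac{j-1}2\le\frac N{2(r-1)},$$
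and hence $h^2(r-1)\le(N+r-1)^2$. In both cases,
$$N\ge h\sqrt{r-1}-r=m\sqrt r-O(m).$$
This proves the negative statements and (iii).

For the positive statements, we show that $\delta<1$ in (17). For the linear discount, let $\nu=\lceil m/\sqrt r\rceil$. Lemma 20 bounds the terms with $k\le N-\nu$. Each of the other $\nu-1$ terms is at most $(\theta_k-\theta_{k-1})rB_k=r/(2N)$. Therefore
$$N\delta\le m(3+\ln N)+\frac\Phi\nu+\frac{r(\nu-1)}2+r\le m\ln N+m\sqrt r+O(m).$$
Monotonicity of $N-m\ln N$ again gives (i).

For the weights (7), we have $\tau=n_2$ and $\beta_{n_2}\le1/(4\ln m)$. If
$$N\ge1+n_2+\Big(1+\frac m{\ln m}\Big)\ln r=m\ln\ln m+O(m),\tag{9}$$
then $\beta_{N-1}\le1/(4r)$. Only $k=1$, $k=n_1+1$, and $k=n_2+1$ contribute to the sum in (17). Thus
$$\delta\le\frac14+\frac3{16}+\frac{\ln m}m\cdot\frac m{4\ln m}+\frac14=\frac{15}{16}.\qquad\square$$

The iterated logarithm has a simple origin. Decay at a rate well above $1/m$ makes leaving the orbit profitable. The weights (7) therefore first fall to about $1/\ln m$ at a rate of at most $1/m$, which takes about $m\ln\ln m$ steps. The profit is then small enough to allow the remaining decay within $O(m)$ steps.

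The next result applies to every discount function admitted by [5, Ass. 6], since these are nonincreasing, Lipschitz, and bounded below by a positive multiple of the linear discount. It includes the half-linear discount $\min\{1,2-2\xi\}$ suggested in [4].

**Corollary 10 (Discounts that vanish linearly).** *Let $\psi:[0,1]\to[0,1]$ be nonincreasing with $\psi(0)=1$ and $c_1(1-\xi)\le\psi(\xi)\le c_2(1-\xi)$, where $c_1>0$. Fix $L/C$ and let $\beta_k=\psi(k/N)$. There is $c>0$ such that, for all large $m$, reliability for $\mathcal P(a,C)$ requires $N\ge cm^2$, and reliability for $\mathcal P_{\rm inv}(a,C,L)$ requires $N\ge cm^{3/2}$.*

**Proof.** Reliability implies $g_0\le0$, so $N\ge B_1\ge h$. For $j=\lceil c_1h/c_2\rceil\le N$, we obtain
$$Ng\ge c_1hj-\tfrac12c_2j(j-1)\ge\frac{c_1^2h^2}{2c_2}.$$
For $\mathcal P(a,C)$, reliability also implies $g\le1$, which proves the first claim.

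For $\mathcal P_{\rm inv}(a,C,L)$, it implies (8) with $b=1$. If $(r-1)\beta_\sigma\le1$, then $g\le h/(r-1)$. Otherwise, let $n\ge\sigma$ be the last index with $(r-1)\beta_n>1$. Then
$$g-1\le\frac{B_{n+1}}{\beta_n}\le N-n-1\le\frac{N\beta_{n+1}}{c_1}\le\frac N{c_1(r-1)}.$$
As $N\ge h$, both cases give $g=O(N/m)$. Hence $m^2=O(N^2/m)$. $\square$

**Remark 11 (No offline design).** The classes grow with $C$ and $L$, so weights designed for a larger value of $m$ remain reliable. Given a large $N$, one can therefore use (6) with the largest integer $m$ allowed by Theorem 7(ii). Likewise, one can use (7) with the largest integer $m$ that satisfies the inequality in (9) for $r=m^2$. The resulting weights depend only on $N$ and attain the respective leading terms.

**Remark 12 (The extra factors are not needed by multi-step schemes).** Multi-step schemes, as in [3], [8], are not subject to our lower bounds. Let $n=\lfloor m\rfloor+1$, solve the undiscounted OCP with $N=2n$, and apply its first $n$ inputs. This scheme meets both requirements of Definition 5 on $\mathcal P(a,C)$.

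To see this, use the notation of Lemma 18 and suppose $W(x)\le2m$, which holds on $\mathbb X_0$. Either one of $x_0,\dots,x_{n-1}$ lies in $\mathbb X_\kappa$, or $w_n\le2m-n$. In both cases $w_n\le m<n$, so one of $x_n,\dots,x_{2n-1}$ lies in $\mathbb X_\kappa$. Switching to the return input there gives
$$W(x_n)\le w_n+m=W(x)-\sum_{k<n}\tilde\ell(x_k,u_k)+m.$$
Thus $W(x_n)\le2m$. Summing over successive blocks gives $J^{\rm av}_\infty\le m/n<1$.

## 6 Discussion and conclusion

We have determined how far the horizon in the guarantees of [4] can be reduced, uniformly over problems with given constants. A sharper analysis of the linear discount reaches $m^2/2$, and no analysis can improve this leading term. Changing the weights reaches $m\ln m$, and no nonnegative weights do better. Under control invariance and a fixed ratio $L/C$, the corresponding orders are $m^{3/2}$ and $m\ln\ln m$. By Remark 12, the growth beyond $O(m)$ is a limitation of one-step MPC with weighted costs.

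These are worst-case statements, and the counterexamples depend on the horizon and the weights. They are consistent with the good numerical behavior of the half-linear discount reported in [5]. Our upper bounds use only Assumption 1, a bounded $\lambda\ge0$ with $\tilde\ell\ge0$, and conditions (1) and (2). They therefore also apply to non-periodic optimal operation whenever these conditions hold for some set in place of $\mathbb X_\kappa$.

Two questions remain open.

- What is the exact horizon when the period is prescribed? Remark 8 gives only a lower bound, and only for the linear discount.
- Which horizon is needed for practical asymptotic stability? Our upper bounds concern feasibility and average performance only.

## 7 Technical parts of the proofs

Lemmas 14–17 establish the lower bounds, and Lemmas 18–20 establish the upper bounds. We keep the normalization $\ell^\star=0$, $a=1$ and assume $m\ge3$, $r\ge2$.

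**Remark 13 (Graphs as control systems).** Each example is a finite directed graph with edge costs and at most two outgoing edges per node. We identify the nodes with distinct integers, label the outgoing edges by distinct elements of $\mathbb U=\{0,1\}$, and let unused inputs lead outside $\mathbb X$ at cost zero. By interpolation, $f$ and $\ell$ can be taken to be polynomials.

Each graph has a distinguished cycle $\Pi^\star$ of zero-cost edges and some length $p$. The storage function is $\lambda=0$ on the nodes named $z_i$ and $\lambda=h+1$ elsewhere. The edge entering the $z$-nodes costs $-h$, and no edge leads back from them. All remaining edges off the cycle cost at least $1$.

Consequently, $\tilde\ell=0$ on the cycle and $\tilde\ell\ge1$ on all other edges. This gives Assumption 2, and it gives (1) for $\kappa=1/2$. The only initial state $q_0$ has an edge of cost $1$ to the cycle. Thus Assumption 3 holds with $M'=p$ and $M''=1$, and (2) holds with $C=h+2=m$.

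A *trap* is a node without outgoing edges when we construct a problem in $\mathcal P$. For $\mathcal P_{\rm inv}$, it is a node whose only outgoing edge is a loop of cost $r$.

**Lemma 14 (Early gain).** *If $\max\{g_0,g_1\}>0$, there is a finite problem in $\mathcal P(1,m)$ on which every closed loop loses feasibility. There is also one in $\mathcal P_{\rm inv}(1,m,r)$ on which every closed loop has average cost $r$.*

**Proof.** Choose $k\in\{0,1\}$ with $g_k>0$. Connect $q_0$ at cost $1$ to a node with a loop of cost $0$. Add a second path of $N$ edges from $q_0$. Its edge at time $k$ costs $-h$, and its other edges cost $1$. Name the nodes after the negative edge $z_{k+1},\dots,z_N$, and let $z_N$ be a trap.

The first choice at $q_0$ has weighted cost $1$. The second has weighted cost $k-g_k<1$, so the controller takes it. The remaining $N-1$ edges lead to the trap without any alternative. In $\mathcal P$, the next OCP is therefore infeasible. In $\mathcal P_{\rm inv}$, the average cost is $r$. $\square$

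**Lemma 15 (Waiting forever).** *Let $\sigma\in\mathbb I_{[2,N-1]}$ and let $p\ge N-\sigma+1$ be an integer. Assume one of the following conditions.*

*(H) $g_\sigma>b$.*

*(I) $g_\sigma=g$, and there are $n\in\mathbb I_{[\sigma,N-1]}$ and $y\in[0,r-1]$ with $y\beta_n>b$ and $yB_{n+1}<g-b$.*

*Then there is a finite problem with optimal period $p$ on which every closed loop stays at $q_0$ and has average cost $1$. It belongs to $\mathcal P(1,m)$ in case (H) and to $\mathcal P_{\rm inv}(1,m,r)$ in case (I).*

**Proof.** In case (H), put $n=N-1$. Take a zero-cost cycle $o_k\to o_{k+1}$ with indices modulo $p$, and attach the path
$$o_{\sigma-1}\xrightarrow{\,-h\,}z_\sigma\xrightarrow{\,1\,}z_{\sigma+1}\xrightarrow{\,1\,}\cdots\xrightarrow{\,1\,}z_n.$$
In case (H), $z_n$ has no outgoing edge. In case (I), it has a loop of cost $1+y$. Finally, give $q_0$ a loop and an edge to $o_1$, both of cost $1$.

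Call a prediction *punctual* if it enters the cycle at $o_k$ at time $k$, for some $k\in\mathbb I_{[1,\sigma-1]}$. It can leave only at times $t\equiv\sigma-1$ modulo $p$. Since $\sigma-1+p\ge N$, such a time satisfies $t\le\sigma-1$. The prediction then reaches $z_n$ at time $t+1+n-\sigma\le n$.

In case (H), leaving is thus infeasible. In case (I), its weighted cost is
$$-g_t+yB_{t+1+n-\sigma}\ge-g+yB_n.$$
From its arrival on the cycle onward, a punctual prediction therefore costs at least
$$D=\begin{cases}0&\text{in case (H)},\\ \min\{0,-g_\sigma+yB_n\}&\text{in case (I)}.\end{cases}$$

A prediction that arrives one step later can leave at time $\sigma$ and reaches $z_n$ at time $n+1$. This is feasible in both cases. From its arrival on the cycle onward, it costs
$$D'=\begin{cases}-g_\sigma&\text{in case (H)},\\ -g_\sigma+yB_{n+1}&\text{in case (I)}.\end{cases}$$
Since $B_n-B_{n+1}=\beta_n$, either hypothesis gives
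$$D'+b<D.\tag{10}$$
At $q_0$, entering immediately costs at least $1+D$. Waiting once allows the cost $1+\beta_1+D'<1+D$. Hence every minimizer starts by waiting. $\square$

The next lemma replaces the waiting state by a path along which access to the orbit slowly becomes more expensive.

**Lemma 16 (From waiting to a trap).** *Let the hypotheses of Lemma 15 hold, and let the weights be nonincreasing. In case (H), the problem can be chosen with costs in $[-m,2m]$ such that every closed loop loses feasibility. In case (I) with $r\ge2m$, it can be chosen such that every closed loop has average cost $r$.*

**Proof.** Now $b=1$, and $\eta:=D-D'-1>0$ by (10). Let $A_R=\beta_0+\dots+\beta_{R-1}$. As $A_{R+1}\le2A_R$, the intervals $[A_R,2mA_R]$ with $R\in\mathbb I_{[1,\sigma-1]}$ cover $[1,2mA_{\sigma-1}]$. We can therefore choose numbers
$$1=P_0<P_1<\dots<P_I=2mA_{\sigma-1},\qquad P_{i+1}-P_i<\eta,$$
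and write $P_i=c_iA_{R_i}$ with $c_i\in[1,2m]$, $R_i\in\mathbb I_{[1,\sigma-1]}$, and $c_0=R_0=1$.

Keep the cycle and the $z$-nodes from Lemma 15. Replace the waiting state by a path $q_0\to\dots\to q_{I+N}$ whose edges cost $1$ and whose last node is a trap. For each $i\le I$, add a separate *ramp* from $q_i$ to $o_{R_i}$, consisting of $R_i$ edges of cost $c_i$. Remark 13 still applies.

A prediction from $q_i$ that takes the ramp at once is punctual, so it costs at least $P_i+D$. For $i<I$, one can instead move to $q_{i+1}$ and take the next ramp. Since the weights are nonincreasing, this allows a cost of at most
$$1+P_{i+1}+D'<P_i+D.$$
Every closed loop thus proceeds to $q_I$.

At $q_I$, following the path to its end costs $B_0$, while the ramp costs at least $P_I+D\ge P_I-g_\sigma$. Using $\beta_{\sigma-1},\beta_\sigma\le1\le A_{\sigma-1}$, we find
$$B_0+g_\sigma=A_{\sigma+1}+h\beta_\sigma\le(3+h)A_{\sigma-1}<P_I.$$
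So the controller also passes the last ramp. From $q_{I+1}$, only $N-1$ edges remain before the trap, and the claims follow as in Lemma 14. $\square$

**Lemma 17 (Slow decay of the weights).** *Let $g_0,g_1\le0$ and $g_\sigma=g$.*

*(a) If $g\le b$, then $N\ge1+h\ln(1+h)$.*

*(b) If (8) holds, $h\ge4$, and $r-1\ge h^{3/4}$, then $N\ge h(\ln\ln h-3)$.*

**Proof.** The inequalities $g_0,g_1\le0$ imply $B_1\ge hb$. From here on, all relations are homogeneous in the weights and $b$. We divide them by $b$ and may thus assume $b=1$ and $B_1\ge h$.

The definition of $g$ gives $h\beta_k\le B_{k+1}+g$, which is equivalent to $B_k+g\le(1+1/h)(B_{k+1}+g)$. Iterating yields
$$h+g\le B_1+g\le e^{n/h}(B_{n+1}+g),\qquad n\in\mathbb I_{[0,N-1]}.\tag{11}$$
Taking $n=N-1$ and using $g\le1$ proves (a).

For (b), let $n$ be the last index with $\beta_n\ge g/h$. Since $h\beta_\sigma=g+B_{\sigma+1}$, we have $n\ge\sigma$. Put $d=N-1-n$, so that $B_{n+1}\le dg/h$. From (11) and $\ln(1+z)\le1+z/2$, we obtain
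$$N\ge n+d\ge h\ln\frac hg-h\ln\Big(1+\frac dh\Big)+d\ge h\ln\frac hg+\frac d2-h.\tag{12}$$
If $g\le\sqrt h$, then $N\ge\frac h2\ln h-h\ge h(\ln\ln h-1)$, as required.

Now let $g>\sqrt h\ge2$, and define
$$Y_k=\frac1{r-1}+\frac{B_k}{g-1}.$$
For $k\in\mathbb I_{[\sigma,N-1]}$, either alternative in (8) gives $\beta_k\le Y_{k+1}$. Hence $Y_k\le(1+\frac1{g-1})Y_{k+1}$, and therefore
$$\frac gh\le\beta_n\le Y_{n+1}\le\frac{e^{d/(g-1)}}{r-1}.$$
As $(r-1)g/h\ge h^{1/4}$ and $g-1\ge g/2$, it follows that $d\ge\frac18g\ln h$. With $z=g\ln h/(16h)$, inequality (12) becomes
$$\frac Nh\ge\ln\ln h-\ln16+(z-\ln z-1)\ge\ln\ln h-3.\qquad\square$$

We turn to the upper bounds. For a problem in $\mathcal P(1,m)$, let $W=V+\lambda$. If $W(x)<\infty$, let $(x_k,u_k)$ be any optimal prediction from $x$, and define its tail costs
$$v_k=\sum_{i=k}^{N-1}\beta_i\ell(x_i,u_i),\qquad w_k=v_k+\beta_k\lambda(x_k).$$
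Thus $v_k\le w_k$, $w_0=W(x)$, and $v_N=w_N=0$.

**Lemma 18 (Tail costs).** *Let the weights be nonincreasing. Then $W\ge0$, and $W\le m$ on $\mathbb X_\kappa\cup\mathbb X_0$. For $k\in\mathbb I_{[0,N-1]}$,*
$$w_k-w_{k+1}\ge\beta_k\tilde\ell(x_k,u_k),\qquad\text{and}\qquad w_k\le m\beta_k\ \text{ if }x_k\in\mathbb X_\kappa.\tag{13}$$
*Suppose, in addition, that the weights are log-concave and $W(x)\le m+1$. Let $\tau\in\mathbb I_{[0,N-1]}$ be the last index with $\theta_\tau\le1/m$, and put $\varphi_k=m\beta_k-B_{k+1}$. Then $\varphi_\tau=\max_k\varphi_k>0$ and, for $k\in\mathbb I_{[1,N-1]}$,*
$$0\le w_k\le\omega_k:=\varphi_{\min\{k-1,\tau\}}+B_k\le m\beta_{\min\{k-1,\tau\}}.\tag{14}$$

**Proof.** The identity
$$w_k-w_{k+1}=\beta_k\tilde\ell(x_k,u_k)+(\beta_k-\beta_{k+1})\lambda(x_{k+1})$$
gives the first part of (13). In particular, the $w_k$ are nonnegative and nonincreasing.

Let $\bar u$ be the return input of a state $\bar x\in\mathbb X_\kappa\cup\mathbb X_0$, with stage costs $\bar\ell_0,\bar\ell_1,\dots$ Summation by parts and (2) give
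$$\beta_k\lambda(\bar x)+\sum_{i=k}^{N-1}\beta_i\bar\ell_{i-k}=\sum_{T=k+1}^N(\beta_{T-1}-\beta_T)\big(\lambda(\bar x)+J_{T-k}(\bar x,\bar u)\big)\le m\beta_k.\tag{15}$$
For $k=0$, this shows $W(\bar x)\le m$. As every tail of an optimal prediction is optimal for its weights, it also proves the second part of (13).

For log-concave weights, $\varphi_k-\varphi_{k-1}=\beta_k(1-m\theta_k)$. Thus $\varphi_k$ is nondecreasing up to $\tau$ and decreasing afterwards. Also, $\varphi_\tau\ge\varphi_{N-1}>0$.

Fix $k\ge1$. Let $s<k$ be the last time with $x_s\in\mathbb X_\kappa$, and put $s=0$ if there is none. In the first case, $w_{s+1}\le w_s\le m\beta_s$. In the second case, $w_1\le w_0-1\le m\beta_0$. The states $x_{s+1},\dots,x_{k-1}$ lie outside $\mathbb X_\kappa$, so (1) and (13) yield
$$w_k\le m\beta_s-(B_{s+1}-B_k)=\varphi_s+B_k\le\omega_k.$$
The last inequality in (14) follows from $B_k\le B_{\min\{k-1,\tau\}+1}$. $\square$

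**Lemma 19 (Candidate solutions).** *Let the weights be log-concave. For $\mathcal P(1,m)$, suppose that $n\in\mathbb I_{[1,N-1]}$ satisfies $B_1-B_{n+1}>m$, and set*
$$\delta=\sum_{k=1}^n(\theta_k-\theta_{k-1})\omega_k+(1+\theta_n)(\varphi_\tau+B_{n+1}).\tag{16}$$
*For $\mathcal P_{\rm inv}(1,m,r)$, set*
$$\delta=\sum_{k=1}^{N-1}(\theta_k-\theta_{k-1})\min\{\omega_k,rB_k\}+r\beta_{N-1}.\tag{17}$$
*If $\delta<1$, the weights are reliable for the respective class, and the closed loop satisfies $J^{\rm av}_\infty\le\delta$.*

**Proof.** We first show that $W(x)\le m+1$ implies
$$W(x_1)\le W(x)-\tilde\ell(x,u_0)+\delta.\tag{18}$$
Since $v_1+\lambda(x_1)=W(x)-\tilde\ell(x,u_0)$, this is equivalent to $V(x_1)\le v_1+\delta$. We have $\beta_{k-1}\ell(x_k,u_k)=(1+\theta_k)(v_k-v_{k+1})$. Summation by parts therefore gives
$$\sum_{k=1}^{s-1}\beta_{k-1}\ell(x_k,u_k)=v_1+\sum_{k=1}^s(\theta_k-\theta_{k-1})v_k-(1+\theta_s)v_s\tag{19}$$
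for $s\in\mathbb I_{[1,N]}$. The value assigned to $\theta_N$ is irrelevant because $v_N=0$.

For $\mathcal P_{\rm inv}$, append any feasible input to $u_1,\dots,u_{N-1}$. The appended step contributes at most $r\beta_{N-1}$. Equation (19) with $s=N$ and the bound $v_k\le\min\{\omega_k,rB_k\}$ give $V(x_1)\le v_1+\delta$.

For $\mathcal P$, we have $w_1\le m<B_1-B_{n+1}$. By (1) and (13), one of $x_1,\dots,x_n$ lies in $\mathbb X_\kappa$. Let $x_s$ be the last such state. Then $w_s\ge B_{s+1}-B_{n+1}$, and hence
$$m\beta_s-w_s\le\varphi_\tau+B_{n+1}.$$
From $x_1$, apply $u_1,\dots,u_{s-1}$ and then the return input of $x_s$. By (15), the second part costs at most $\beta_{s-1}(m-\lambda(x_s))$. Adding this to (19) yields
$$V(x_1)\le v_1+\sum_{k=1}^s(\theta_k-\theta_{k-1})v_k+(1+\theta_s)(m\beta_s-w_s)\le v_1+\delta.$$
Here we used $s\le n$, $v_k\le\omega_k$, $\omega_k\ge0$, and monotonicity of the rates. This proves (18).

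If $x\in\mathbb X_\kappa$, then (18) gives $W(x_1)\le m+\delta$. Otherwise, it gives $W(x_1)\le W(x)-1+\delta$. Thus the set $\{W\le m+1\}$ is positively invariant. It contains $\mathbb X_0$, and the OCP is feasible on it. Summing (18) along the closed loop and using $W\ge0$ and boundedness of $\lambda$ gives $J^{\rm av}_\infty\le\delta<1$. $\square$

**Lemma 20 (Estimates for the linear discount).** *Let $\beta_k=1-k/N$, $N>\lceil m\rceil$, and $\Phi=(m+\frac12)^2/2$. Then $N\varphi_\tau\le\Phi$ and, for $\nu\in\mathbb I_{[1,N-1]}$,*
$$N\sum_{k=1}^{N-\nu}(\theta_k-\theta_{k-1})\omega_k\le m(3+\ln N)+\frac\Phi\nu.$$

**Proof.** Write $j=N-k$. Then $N\varphi_k=j(2m+1-j)/2\le\Phi$, and $\tau=N-\lceil m\rceil$.

If $k-1\le\tau$, then $N\omega_k=m(j+1)$. Otherwise, $j<m$ and $N\omega_k\le\Phi+j(j+1)/2$. In both cases, $N\omega_k\le\Phi+m(j+1)$.

The term $k=1$ contributes $mN/(N-1)\le2m$. For $k\ge2$, we have $\theta_k-\theta_{k-1}=1/(j(j+1))$. The left-hand side is therefore at most
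$$2m+\sum_{j=\nu}^{N-2}\Big(\frac mj+\frac\Phi{j(j+1)}\Big)\le m(3+\ln N)+\frac\Phi\nu.\qquad\square$$
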